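# THE PRICE OF SEQUENTIAL DESIGN IN CONDITIONAL QUANTILE ESTIMATION FOR STOCHASTIC CODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic code with inputs in $[0,1]^d$ is run $n$ times, and each input may depend on the earlier outputs. Its conditional quantile lies in a known Hölder ball of order $s$, and the output distribution function crosses the quantile level with a known minimal slope. We compare the best error achievable at a point with the error that would be optimal, under Gaussian noise, had the same inputs been fixed in advance. In the worst case over sequential designs, the ratio has order $\sqrt{\log\log n}$ if $s\le1$, and $\sqrt{\log n}$ if $s>1$ and $d=1$. In all other cases it is, up to logarithms, $n^\kappa$ with $1/\kappa=2+\frac{2s}{s-1}+\frac{4s}{d-1}$. The first order is attained by a nearest-neighbour Robbins–Monro recursion. The lower bounds hold for all estimators, even when the design rule is known and the noise is Gaussian with known variance.

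## 1. Introduction

The runs of an expensive computer code are often chosen one after another. The usual error bars nevertheless treat the inputs as if they had been fixed beforehand. This paper determines how much such error bars must be enlarged.

### 1.1. Stochastic code and sequential design

Let $I=[0,1]^d$, with the sup norm $|\cdot|$. The $i$-th run of a stochastic code returns
$$Y_i=g(X_i,\epsilon_i)\in\mathbb R,$$
where $X_i\in I$, the map $g$ is unknown, and the seeds $\epsilon_i$ are i.i.d. and unobserved. Fix $\alpha\in(0,1)$. The target is the $\alpha$-quantile $\theta^*(x)$ of $g(x,\epsilon)$.

Labopin-Richard, Gamboa and Garivier [16] estimate $\theta^*$ from i.i.d. inputs, by updating a Robbins–Monro recursion [23] when the new input is a near neighbour of $x$. They end by proposing to choose each new input according to some criterion. We study what can be guaranteed whatever that criterion is. A *design* is any rule giving $X_i$ as a measurable function of $(X_j,Y_j)_{j<i}$ and of a random variable independent of the seeds.

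Such a guarantee has to depend on where the inputs fell. Let $\|u\|_s$ be the Hölder norm, let $\|u\|_n^2=\sum_{i\le n}u(X_i)^2$, and set
$$\omega_n(x)=\sup\{u(x):\ \|u\|_s\le1,\ \|u\|_n\le1\}. \tag{1}$$
For fixed inputs and Gaussian noise, this is the minimax error at $x$ up to a constant (Donoho [10]). The *price of sequential design* is the factor by which $\omega_n(x)$ must be multiplied to remain achievable under every design. Under Assumptions **A1** and **A2** below, we prove that it has the following order.

| Case | Price |
|---|---|
| $s\le1$ | $\sqrt{\log\log n}$ |
| $s>1$, $d=1$ | $\sqrt{\log n}$ |
| $s>1$, $d\ge2$ | $n^{\kappa}$, up to logarithms |

Here
$$\kappa=\Big(2+\frac{2s}{s-1}+\frac{4s}{d-1}\Big)^{-1}. \tag{2}$$

### 1.2. The algorithms

For $s\le1$ we modify the recursion of [16], so that both the neighbourhood and the step are governed by the number $K_n=K_n(x)$ of updates already made. Let $b$ be the slope in **A2** and let $\Pi$ be the projection on $[-1,1]$. Start from $\theta_0(x)=0$ and $K_0=0$. If $|X_n-x|^s\le(K_{n-1}+1)^{-1/2}$, set
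$$\begin{cases}K_n=K_{n-1}+1,\\[2pt] \theta_n(x)=\Pi\Big(\theta_{n-1}(x)-\dfrac{2}{bK_n}\big(\mathbf 1_{Y_n\le\theta_{n-1}(x)}-\alpha\big)\Big).\end{cases} \tag{3}$$
Otherwise leave both numbers unchanged. The tuning involves neither $d$ nor the design.

For general $s$ we use a non-recursive estimator, defined in Section 2.3. It returns a smooth function whose residuals pass a family of local sign tests. This principle comes from Dümbgen and Johns [11] and Davies, Kovac and Meise [8].

Nearest-neighbour estimators are well understood for i.i.d. inputs; see [4] for quantiles and [2] for recent results on regression. Kulkarni, Posner and Sandilya [15] prove consistency for arbitrary input sequences that do not react to the noise. When the inputs do react, the ordinary nearest-neighbour rule can fail [7, 3]. Delattre and Gaïffas [9] bound the error of a kernel estimator under martingale noise by a random rate built from occupation times.

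In linear models, logarithmic effects of sequential design go back to Lai and Robbins [17] and Lai and Wei [18], and minimax lower bounds are given by Khamaru et al. [14]. For kernel regression, the bounds of [1, 6] enlarge the fixed-design interval by a factor that grows with the effective dimension. Vakili, Scarlett and Javidi [24] asked whether this is necessary. Lattimore [19] showed that the bound of [1] cannot be improved in general in a continuous-time linear model. These lower bounds exploit a free choice of regressors. Here only point evaluations of a smooth function are available, and the answer depends on $s$ and $d$. We know of no earlier determination of the price in this setting.

Section 2 states the results, Section 3 illustrates them and Section 4 concludes. The proofs are in Section 5.

## 2. Main results

### 2.1. Notations and assumptions

Let $s>0$ and $p=\lceil s\rceil-1$. The norm $\|u\|_s$ is the largest of the sup norms of the partial derivatives of order at most $p$ and of the $(s-p)$-Hölder constants of those of order $p$. Write $F(x,t)=\mathbb P(g(x,\epsilon)\le t)$. Unless stated otherwise, constants depend only on $(s,d,\alpha,b)$. Unnumbered constants $c,C>0$ may change from line to line.

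**Assumption A1.** $\|\theta^*\|_s\le1$.

**Assumption A2.** For all $x\in I$ we have $F(x,\theta^*(x))=\alpha$, and
$$t\,\big(F(x,\theta^*(x)+t)-\alpha\big)\ge bt^2\qquad\text{for }|t|\le2.$$

Assumption **A2** holds if the output has a density bounded below by $b$ within distance $2$ of its quantile. The shape of the output law may vary arbitrarily with $x$, and no moment is required.

A code is *Gaussian* if $g(x,\epsilon)=\theta^*(x)+\epsilon-z_\alpha$, where $\epsilon$ is standard normal and $z_\alpha$ is its $\alpha$-quantile. We then write $Z_i=Y_i+z_\alpha=\theta^*(X_i)+\epsilon_i$. Gaussian codes satisfy **A2** when $b\le b_\alpha$, the minimum of the normal density on $[z_\alpha-2,z_\alpha+2]$.

**Definition 2.1.** Fix $n$, $x$, a design and a class of codes. A factor $\lambda$ is *admissible* if some estimator $\hat\theta$, which may depend on the design rule, satisfies
$$\mathbb P\big(|\hat\theta-\theta^*(x)|>\lambda\,\omega_n(x)\big)\le\tfrac1{10}$$
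for every code in the class. The *price* $\lambda_n^*(x)$ is the supremum over designs of the infimum of the admissible factors.

By homogeneity and symmetry in (1),
$$|u(x)|\le\omega_n(x)\max(\|u\|_s,\|u\|_n). \tag{4}$$
Taking $u=1$ gives $\omega_n(x)\ge n^{-1/2}$.

**Remark 2.1.** For fixed inputs and Gaussian codes satisfying **A1**, the infimum of the admissible factors lies in $[1,\sqrt{10}]$. We recall the classical argument [10]. By (4) and the Hahn–Banach theorem, $u(x)=T(u)+\sum_iw_iu(X_i)$ for a linear form $T$ and weights $w$ with $\|T\|+\|w\|_2\le\omega_n(x)$. So $\sum_iw_iZ_i$ has mean square error at most $\omega_n(x)^2$. Conversely, for $u$ as in (1), the laws of the data under $\theta^*=\pm u$ are at total variation distance less than $0.7$. This excludes any factor below $1$.

### 2.2. Convergence of the recursion under every design

**Theorem 2.1.** *Let $s\le1$ and assume **A1** and **A2**. Fix any design, $x\in I$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, algorithm (3) satisfies, for all $n\ge1$,*
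$$|\theta_n(x)-\theta^*(x)|\le C\sqrt{\frac{\log(\log(K_n+3)/\delta)}{K_n+1}}\le C\sqrt{\log\frac{\log(n+3)}\delta}\ \omega_n(x),$$
*where $C$ depends only on $b$. In particular, $\theta_n(x)\to\theta^*(x)$ almost surely on the event that $x$ is a cluster point of the sequence of inputs.*

**Sketch of proof.** The decision to update is taken before the output is seen, so the martingale structure survives any design. The $k$-th update has bias at most $k^{-1/2}$. Finally, every input close enough to $x$ triggers an update, which relates $K_n$ to $\omega_n(x)$.

### 2.3. Non-asymptotic inequality for any smoothness

For $t\ge0$ let $[y]_t=\operatorname{sign}(y)(|y|-t)_+$. Partition $I$ into dyadic *cells* whose side $\zeta$ lies in $(\frac12n^{-1-1/s},n^{-1-1/s}]$. A *box* is a product of intervals which is a union of cells.

Let $\mathcal V_n$ be the set of functions $v=\mathbf 1_Q[P]_t$ with $|v|\le2$, where $Q$ is a box, $P$ is a polynomial of degree at most $p$, and $t\ge0$ and the coefficients of $P$ belong to $n^{-1}\mathbb Z\cap[-n,n]$. Then $|\mathcal V_n|\le n^C$. For $\delta\in(0,1/2]$ put
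$$\Lambda=\log\frac{2|\mathcal V_n|}\delta,\qquad T(f,v)=\sum_{i\le n}v(X_i)\big(\mathbf 1_{Y_i\le f(X_i)}-\alpha\big).$$
Let $\hat\theta_n$ be any function $f$ such that
$$\|f\|_s\le1\quad\text{and}\quad T(f,v)\le\frac b4\|v\|_n^2+\frac\Lambda{2b}\quad\text{for all }v\in\mathcal V_n, \tag{5}$$
and let $\hat\theta_n=0$ if there is none. The conditions are Borel, so a universally measurable choice exists.

**Theorem 2.2.** *Assume **A1** and **A2**. For any design and any $n\ge2$, with probability at least $1-\delta$, simultaneously for all $x\in I$,*
$$|\hat\theta_n(x)-\theta^*(x)|\le C\sqrt{\log(n/\delta)}\ \omega_n(x)\times\begin{cases}1&\text{if }s\le1\text{ or }d=1,\\ n^\kappa\sqrt{\log n}&\text{otherwise.}\end{cases}$$

**Sketch of proof.** We apply (4) to the error $\Delta=\hat\theta_n-\theta^*$, cut off near $x$. On a cube of side $\ell$, the sign tests control the empirical norm of $\Delta$, except where $|\Delta|$ is of order $\ell^s$ or less. We subdivide the cubes where this happens. There are none near $x$ if $s\le1$. For $s>1$ they are about as numerous as the cubes meeting a hypersurface, which explains the term $d-1$ in (2).

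### 2.4. Lower bounds

**Theorem 2.3.** *Consider the Gaussian codes satisfying **A1**. In each case below, for every $x\in I$ and every large enough $n$, there is a design for which every admissible factor is at least:*

1) $c\sqrt{\log\log n}$, *for any $s$ and $d$;*
2) $c\sqrt{\log n}$, *if $s>1$ and $d=1$;*
3) $c\,(n/\log n)^\kappa$, *if $s>1$ and $d\ge2$.*

*In case 3), one may instead take the Gaussian codes with $\|\theta^*\|_{\bar s}\le L$, where $\bar s\ge s$ and $0<L\le1$, keeping $\omega_n$ unchanged. The constants then also depend on $(\bar s,L)$, and $\kappa$ is replaced by $\bar\kappa=\big(2+\frac{2\bar s}{s-1}+\frac{4\bar s}{d-1}\big)^{-1}$.*

**Sketch of proof.** In case 3), the design looks for a zero of $\theta^*$ on each of $N$ parallel lines, by the Robbins–Monro method. If $\theta^*$ has a nonzero slope and a slightly rough zero set, the searches follow this set and the outputs look like pure noise. So the data cannot distinguish this situation from $\theta^*=0$. Yet the same inputs, had they been fixed in advance, would have determined the slope to within order $N^{-1/2}$.

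**Corollary 2.1.** *Let $b\le b_\alpha$. Consider either all codes satisfying **A1** and **A2**, or only the Gaussian ones. For all $x\in I$ and all large enough $n$,*
$$\begin{aligned}c\sqrt{\log\log n}&\le\lambda_n^*(x)\le C\sqrt{\log\log n}&&\text{if }s\le1,\\ c\sqrt{\log n}&\le\lambda_n^*(x)\le C\sqrt{\log n}&&\text{if }s>1,\ d=1,\\ c\,(n/\log n)^\kappa&\le\lambda_n^*(x)\le Cn^\kappa\log n&&\text{if }s>1,\ d\ge2.\end{aligned}$$

**Comments on the price.** For Gaussian codes, Remark 2.1 shows that these factors are entirely due to the sequential choice of inputs. The upper bounds show that an unknown, input-dependent noise law does not worsen the orders, apart from a possible logarithm in the third case. The corollary does not say that sequential designs are worse than fixed ones. It says that their accuracy cannot be read from the final positions of the inputs by the fixed-design formula.

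The same conclusion holds for the usual error bar in computer experiments.

**Corollary 2.2.** *Let $d\ge2$. Take a Matérn kernel of regularity $\nu>1$ on $I$, with reproducing kernel Hilbert space $\mathcal H$, and let $\sigma_n(x)$ be the kriging standard deviation for unit noise variance. There is $\kappa'>0$ such that, for every $x$ and every large enough $n$, some design has the following property: no estimator satisfies*
$$\mathbb P\big(|\hat\theta-\theta^*(x)|\le n^{\kappa'}\sigma_n(x)\big)\ge\tfrac9{10}$$
*for all Gaussian codes with $\|\theta^*\|_{\mathcal H}\le1$.*

**Comparison with other results.** For these kernels, Corollary 2.2 rules out a logarithmic inflation factor in the problem of [24]. It does so in discrete time, and for any choice of the centre of the interval. Iterated logarithms as in Theorem 2.1 are familiar from sequential testing [12] and from stochastic gradient methods [21]. Case 2) of Theorem 2.3 uses the logarithmic spread of a Robbins–Monro design [17]. The accumulation over many lines in case 3) is akin to the bias in dynamic panels [20]. The main new points are the exponent $\kappa$, with matching bounds, and the identification of the cases where the price is only logarithmic.

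## 3. Examples

Formula (2) gives the following values of $\kappa$.

| | $d=2$ | $d=3$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|
| $s=3/2$ | $1/14$ | $1/11$ | $2/19$ | $1/8$ |
| $s=2$ | $1/14$ | $1/10$ | $1/8$ | $1/6$ |
| $s=3$ | $1/17$ | $1/11$ | $1/8$ | $1/5$ |

For fixed $d$, the exponent tends to $0$ both as $s\downarrow1$ and as $s\to\infty$. The price is thus largest at intermediate smoothness.

For $s=d=2$, ignoring logarithms, the design that forces a factor $\lambda$ uses $\lambda^2$ lines, spaced $\lambda^{-3}$ apart, with $\lambda^{12}$ runs on each. It is a procedure for locating a contour of $\theta^*$, which is a standard goal of sequential computer experiments [22].

## 4. Conclusion and perspectives

Under **A1** and **A2**, the inputs may be chosen by any criterion at a logarithmic cost at most if $s\le1$ or $d=1$. Otherwise some designs force a polynomial cost, whose exponent is $\kappa$.

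Three points remain open. A logarithmic gap is left in the polynomial case. Both estimators use $s$ and $b$. Finally, for $s>1$ we give no recursive or otherwise efficient way to compute the estimator.

## 5. Annexes: technical lemmas and proofs

### 5.1. Technical lemmas and notations

Write $v\preceq\Delta$ if $v(y)$ lies between $0$ and $\Delta(y)$ at every point $y$. We use Hoeffding's lemma in the following form: a centred variable $\xi$ with values in an interval of length $1$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2/8}$.

**Lemma 5.1.** *Assume **A1** and **A2**. Let $C_0$ be a large enough constant, and let $n$ be large enough. With probability at least $1-\delta$, the error $\Delta=\hat\theta_n-\theta^*$ has the following properties.*

a) *Let $Q$ be a box, $P$ a polynomial of degree at most $p$ with coefficients bounded by $C_0$, and $0\le t\le C_0$. If $\mathbf 1_Q[P]_t\preceq\Delta$, then $\|\mathbf 1_Q[P]_t\|_n^2\le C\Lambda$.*

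b) *For a constant $C_1$ and every dyadic cube $Q$ of side $\ell\ge\zeta$,*
$$\sum_{i:X_i\in Q}\big(|\Delta(X_i)|-C_1\ell^s\big)_+^2\le C\Lambda. \tag{6}$$

*Proof.* Fix $v\in\mathcal V_n$ and a deterministic function $f$. Given the past and $X_i$, the variable $\xi_i=\mathbf 1_{Y_i\le f(X_i)}-F(X_i,f(X_i))$ is centred. Hence $\exp\big(\pm2b\sum_iv(X_i)\xi_i-\frac{b^2}2\|v\|_n^2\big)$ has expectation at most $1$.

Use the sign $+$ with $f=\theta^*$ and the sign $-$ with $f=\theta^*+v$. By **A2**, Markov's inequality and a union bound, with probability at least $1-\delta$, all $v\in\mathcal V_n$ satisfy
$$T(\theta^*,v)\le\frac b4\|v\|_n^2+\frac\Lambda{2b},\qquad T(\theta^*+v,v)\ge\frac{3b}4\|v\|_n^2-\frac\Lambda{2b}.$$
On this event $\theta^*$ satisfies (5), and therefore so does $\hat\theta_n$. If $v\preceq\Delta$, then $T(\hat\theta_n,v)\ge T(\theta^*+v,v)$ term by term. It follows that $\|v\|_n^2\le2\Lambda/b^2$.

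For a), round the coefficients of $P$ to get $P'$ with $|P-P'|\le C/n$ on $I$. Round $t+C/n$ upwards to $t'\in n^{-1}\mathbb Z$. Then $v=\mathbf 1_Q[P']_{t'}$ satisfies $v\preceq\mathbf 1_Q[P]_t\preceq\Delta$, so it belongs to $\mathcal V_n$. It is uniformly within $O(1/n)$ of $\mathbf 1_Q[P]_t$, which proves a).

For b), let $P$ be the Taylor polynomial of $\Delta$ at the centre of $Q$, and let $t=C_1\ell^s/2$ bound the remainder. On $Q$ we have $[P]_t\preceq\Delta$ and $|[P]_t|\ge(|\Delta|-2t)_+$. Apply a). □

The next two lemmas are deterministic. Let $\|\Delta\|_s\le2$, $\Delta(x)\ne0$ and $\lambda\ge\lambda_0\ge2$. For $0\le m\le p$, let $a_m$ be the largest absolute value at $x$ of a partial derivative of $\Delta$ of order $m$. Set
$$R_0=\max_{m\le p}(a_m/\lambda)^{1/(s-m)}\in(0,1],$$
and let $k$ attain the maximum. Thus
$$a_m\le\lambda R_0^{s-m}\ \text{ for all }m\le p,\qquad a_k=\lambda R_0^{s-k}. \tag{7}$$
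Let $R=c_1R_0$ with $c_1\le1/4$. Let $B$ and $B'$ be the sets of points of $I$ within distance $R$ and $4R$ of $x$.

**Lemma 5.2.** *Let $\eta\in(0,1/2]$. If $c_1$ is small enough and $\lambda_0$ is large enough, then on $B'$ each partial derivative of $\Delta$ of order $k$ is within $\eta a_k$ of its value at $x$. Moreover $|\Delta|\le C\lambda R^s$ on $B'$, and*
$$|\Delta(x)|\le C\,\omega_n(x)\max\big(\lambda,\|\Delta\mathbf 1_B\|_n\big). \tag{8}$$

*Proof.* By Taylor's formula and (7), a derivative of order $m\le p$ differs on $B'$ from its value at $x$ by at most
$$C\sum_{m<j\le p}a_j(4R)^{j-m}+C(4R)^{s-m}\le C(c_1\lambda+1)R_0^{s-m}\le\eta\lambda R_0^{s-m}.$$
This gives the first claim. It also shows that derivatives of order $m$ are bounded by $C\lambda R^{s-m}$ on $B'$. Their $(s-p)$-Hölder constants on $B'$ are then at most $C\lambda R^{p-m}$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1,1)^d$, with $\chi(0)=1$. Put $u=\chi((\cdot-x)/R)\,\Delta$. Leibniz's formula gives $\|u\|_s\le C\lambda$, and clearly $\|u\|_n\le\|\Delta\mathbf 1_B\|_n$. Now (8) follows from (4). □

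Call a dyadic cube $Q\subset B'$ of side $\ell\le R$ *low* if $\inf_Q|\Delta|<2C_1\ell^s$. The following count is in the spirit of Yomdin's bound for zero sets of almost polynomial functions [25].

**Lemma 5.3.** *Suppose $k\ge1$. If $\eta$ is small enough and $\lambda_0$ is large enough, there are at most $C(R/\ell)^{d-1}\log(2/\ell)$ low cubes of side $\ell$.*

*Proof.* We bound the integral of $|\nabla\phi|$ in two ways, where $\phi=\operatorname{arsinh}(\Delta/\ell^s)$. Note that $|\phi|\le C\log(2/\ell)$.

The map $w\mapsto\partial_w^k\Delta(x)$ is a homogeneous polynomial whose largest coefficient has order $a_k$. All norms on such polynomials are equivalent. So there are constants $c,c'$ and a vector $w_0$ with $|w_0|\le1$ such that $|\partial_w^k\Delta(x)|\ge2ca_k$ whenever $|w-w_0|\le c'$. For small $\eta$, Lemma 5.2 gives $|\partial_w^k\Delta|\ge ca_k$ on all of $B'$ for these $w$.

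By Rolle's theorem, $\phi$ then has at most $k$ intervals of monotonicity on each segment of $B'$ with direction $w$. Integrating along these segments gives $\int_{B'}|\partial_w\phi|\le CR^{d-1}\log(2/\ell)$. The $i$-th coordinate derivative equals $(\partial_{w_0+c'e_i}-\partial_{w_0})/c'$, where $e_i$ is the $i$-th basis vector. Therefore
$$\int_{B'}|\nabla\phi|\le CR^{d-1}\log(2/\ell). \tag{9}$$

Now let $Q$ be a low cube. Let $P$ be the Taylor polynomial of $\Delta$ at its centre and $G=\sup_Q|\nabla P|$. Some derivative of $P$ of order $k$ has absolute value at least $a_k/2$ at the centre. Equivalence of norms, after rescaling, and (7) give
$$G\ge ca_k\ell^{k-1}\ge c\lambda\ell^{s-1},\qquad\int_Q|\nabla P|\ge cG\ell^d.$$
On $Q$ we have $|\nabla\Delta-\nabla P|\le C\ell^{s-1}$. For large $\lambda_0$ this yields $\int_Q|\nabla\Delta|\ge cG\ell^d$ and $\sup_Q|\nabla\Delta|\le2G$. Since $Q$ is low, $\ell^s+\sup_Q|\Delta|\le C\ell G$. Hence
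$$\int_Q|\nabla\phi|\ge\int_Q\frac{|\nabla\Delta|}{\ell^s+|\Delta|}\ge c\,\ell^{d-1}.$$
Sum over the low cubes and compare with (9). □

The last lemma describes a Robbins–Monro search on a line. Fix $\beta\in(0,1]$ and integers $m_0,m\ge1$. For $i=1,\dots,m$, an observation $Z_i$ is taken at height $W_{i-1}$, where
$$W_0=0,\qquad W_i=W_{i-1}-\frac{Z_i}{\beta(m_0+i)}. \tag{10}$$
Under the *null*, $Z_i=\epsilon_i$. Under the *alternative*, $Z_i=\beta W_{i-1}+A+\epsilon_i$, where $A\sim\mathcal N(0,1/m_0)$ is independent of the seeds.

Each $q\in\{m_0,3m_0,9m_0,\dots\}$ with $3q\le m+m_0$ defines a *block*, made of the pairs $(i,i+q)$ with $q\le m_0+i<2q$. All these pairs are disjoint and lie in $\{0,\dots,m-1\}$. A block is *spread* if the sum of $(W_{i+q}-W_i)^2$ over its pairs is at least $1/1800$.

**Lemma 5.4.**

a) *The Kullback–Leibler divergence of the alternative law of $(Z_1,\dots,Z_m)$ from its null law is at most $1/m_0$.*

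b) *Under the null, $\mathbb P\big(\max_i|W_i|>t/(\beta\sqrt{m_0})\big)\le2e^{-t^2/2}$ for $t>0$.*

c) *Under the null, the blocks are spread independently, each with probability at least $3/4$.*

*Proof.* a) Under the alternative, the Gaussian updating formulas show by induction that, given $Z_1,\dots,Z_i$, the law of $A$ is $\mathcal N(-\beta W_i,1/(m_0+i))$. So the $Z_i$ are independent with laws $\mathcal N(0,1+v_i)$, where $v_i=1/(m_0+i-1)$. The divergence is
$$\tfrac12\sum_i\big(v_i-\log(1+v_i)\big)\le\tfrac14\sum_iv_i^2\le1/m_0.$$

b) The sequence $(W_i)$ has independent centred Gaussian increments, with total variance at most $1/(\beta^2m_0)$. Apply the exponential maximal inequality.

c) The differences in block $q$ involve only the $Z_r$ with $q<m_0+r<3q$, which gives independence. Each difference is centred Gaussian with variance at least $1/(9q)$. So its square is below $1/(900q)$ with probability at most $0.08$. By Markov's inequality, with probability at least $0.84$ this happens for at most half of the $q$ pairs. □

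### 5.2. Proof of Theorem 2.1: the recursion

We first compare $K_n$ with $\omega_n(x)$. The function $u(y)=\big((K_n+1)^{-1/2}-|y-x|^s\big)_+$ satisfies $\|u\|_s\le1$. Any input $X_i$ with $i\le n$ and $u(X_i)>0$ triggered an update, because $K_{i-1}\le K_n$. Hence $\|u\|_n^2\le K_n/(K_n+1)$, and
$$\omega_n(x)\ge(K_n+1)^{-1/2}.$$
Since $K_n\le n$, this proves the second inequality.

It suffices to prove the first inequality up to an arbitrary finite horizon. After that horizon we may take all inputs equal to $x$, so that there are infinitely many updates. The event that the $k$-th update occurs at time $i$ is determined by the past and $X_i$. So the seed used in this update is independent of its input and of everything observed earlier. Write $\mathbb E_{k-1}$ for the expectation given this information.

Let $\vartheta_k$ be the iterate after $k$ updates, and let $J_k=[\theta^*(x)-k^{-1/2},\theta^*(x)+k^{-1/2}]$. Let $D_k$ be $\vartheta_k$ minus its projection on $J_{k+1}$. Let $(X,Y)$ be the run used in update $k$, and put
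$$H=\mathbf 1_{Y\le\vartheta_{k-1}}-\alpha,\qquad D=D_{k-1},\qquad\gamma=2/b.$$
By **A1**, $\theta^*(X)\in J_k$. So if $D\neq0$, then $\vartheta_{k-1}-\theta^*(X)$ has the sign of $D$ and absolute value in $[|D|,2]$. By **A2**, $D\,\mathbb E_{k-1}H\ge bD^2$.

The projection of $\vartheta_{k-1}$ on $J_k$ lies in $[-1,1]$, and $\Pi$ is $1$-Lipschitz. The endpoints of $J_k$ and $J_{k+1}$ differ by at most $k^{-3/2}/2$. Therefore $|D_k|\le|D-\gamma H/k|+k^{-3/2}/2$. Squaring, and using $k^{-3/2}|D|\le D^2/k+k^{-2}/4$, gives
$$D_k^2\le\Big(1+\frac1k\Big)D^2-\frac{2\gamma}kDH+\frac{C_2}{k^2},$$
with $C_2$ depending only on $b$. With $V_k=kD_k^2$ and $\xi=H-\mathbb E_{k-1}H$, we obtain
$$V_k\le V_{k-1}-2D^2-2\gamma D\xi+C_2/k.$$
Let $\mu=2/\gamma^2$. Hoeffding's lemma gives
$$\mathbb E_{k-1}e^{\mu V_k}\le\exp\big(\mu(V_{k-1}-D^2+C_2/k)\big). \tag{11}$$

As $D^2\ge V_{k-1}/k$, Jensen's inequality yields $\mathbb Ee^{\mu V_k}\le(\mathbb Ee^{\mu V_{k-1}})^{1-1/k}e^{\mu C_2/k}$. By induction, $\mathbb Ee^{\mu V_k}\le e^{\mu C_2}$.

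Inequality (11) also shows that $\exp\big(\mu V_k-\mu C_2\sum_{i\le k}1/i\big)$ is a supermartingale. The maximal inequality, started at $k=2^j$, gives
$$\mathbb P\Big(\max_{2^j\le k<2^{j+1}}V_k\ge2C_2+t/\mu\Big)\le e^{-t}.$$
Take $t=\log(2(j+1)^2/\delta)$ and sum over $j\ge0$. Since $|\vartheta_k-\theta^*(x)|\le|D_k|+(k+1)^{-1/2}$, the first inequality follows for $K_n\ge1$. It is trivial for $K_n=0$.

If $x$ is a cluster point of the inputs, then $K_n\to\infty$. As $\delta$ is arbitrary, this gives the almost sure statement. □

### 5.3. Proof of Theorem 2.2: non-asymptotic inequality

Since $\omega_n(x)\ge n^{-1/2}$ and the error is at most $2$, we may assume $n$ large. We work on the event of Lemma 5.1, and the rest of the argument is deterministic. Fix $x$ with $\Delta(x)\ne0$, and set
$$\lambda=\begin{cases}\lambda_0\sqrt\Lambda&\text{if }s\le1\text{ or }d=1,\\ \lambda_0n^\kappa\sqrt{\Lambda\log n}&\text{otherwise.}\end{cases}$$
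We have $\Lambda\le C\log(n/\delta)$. So by (8) it suffices to prove
$$\|\Delta\mathbf 1_B\|_n^2\le C\lambda^2. \tag{12}$$

If $R\le n^{-1/(2s)}$, this follows from $|\Delta|\le C\lambda R^s$ on $B$. Otherwise let $\ell_0\in(R/2,R]$ be a power of $1/2$, so that $\ell_0\ge\zeta$. Cover $B$ by at most $C$ dyadic cubes of side $\ell_0$ contained in $B'$. By (6), a dyadic cube $Q$ of side $\ell\ge\zeta$ containing $n_Q$ inputs satisfies
$$\|\Delta\mathbf 1_Q\|_n^2\le\begin{cases}C\Lambda&\text{if }\inf_Q|\Delta|\ge2C_1\ell^s,\\ C\Lambda+Cn_Q\ell^{2s}&\text{in all cases.}\end{cases} \tag{13}$$

**The case $k=0$.** This is the only case when $s\le1$. By Lemma 5.2, for large $\lambda_0$ we have $|\Delta|\ge\lambda R_0^s/2\ge2C_1\ell_0^s$ on $B'$. The first line of (13) gives (12).

**The case $k\ge1$, $d\ge2$.** Since $a_k\le2$, (7) gives
$$R\le(2/\lambda)^{1/(s-k)}\le(2/\lambda)^{1/(s-1)}\le n^{-\kappa/(s-1)}.$$
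Let $\ell_*$ be the largest power of $1/2$ not exceeding $n^{-(1-2\kappa)/(2s)}$. Then $\ell_*\ge\zeta$. Definition (2) is equivalent to
$$\frac{1-2\kappa}{2s}-\frac\kappa{s-1}=\frac{2\kappa}{d-1}.$$
Hence $(R/\ell_*)^{d-1}\le Cn^{2\kappa}$, and also $n\ell_*^{2s}\le n^{2\kappa}$.

Starting from the cover of $B$, repeatedly split each low cube of side greater than $\ell_*$ into its $2^d$ children. By Lemma 5.3, the number of final cubes is at most
$$C+C\sum_{\ell_*<\ell\le\ell_0}(R/\ell)^{d-1}\log n\le Cn^{2\kappa}\log n,$$
where the sum runs over powers of $1/2$. Each final cube either is not low or has side at most $\ell_*$. Summing (13), we get
$$\|\Delta\mathbf 1_B\|_n^2\le C\Lambda n^{2\kappa}\log n+Cn\ell_*^{2s}\le C\lambda^2.$$

**The case $k\ge1$, $d=1$.** On $B$ we have $a_k/2\le|\Delta^{(k)}|\le2a_k$. So the zeros of $\Delta$ and $\Delta'$ cut $B$ into at most $2k$ closed intervals. On each of them, $\Delta$ does not change sign and $|\Delta|$ is monotone.

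Let $J$ be such an interval, and let $y_0$ be its endpoint where $|\Delta|$ is smallest. We claim that, for $y\in J$ and $h=|y-y_0|$,
$$c\sum_{m\le k}|\Delta^{(m)}(y_0)|h^m\le|\Delta(y)|\le C\sum_{m\le k}|\Delta^{(m)}(y_0)|h^m. \tag{14}$$
The upper bound is Taylor's formula.

For the lower bound, note that $|\Delta|\le|\Delta(y)|$ between $y_0$ and $y$. The $k$-th finite difference with step $h/k$ gives $(a_k/2)(h/k)^k\le2^k|\Delta(y)|$, which bounds the term $m=k$. The Taylor polynomial of degree $k-1$ at $y_0$ is therefore bounded by $C|\Delta(y)|$ between $y_0$ and $y$. Equivalence of norms on polynomials bounds the remaining terms.

On $J$, the left side of (14), multiplied by the sign of $\Delta$, is a polynomial $P$ with bounded coefficients. It satisfies $P\preceq\Delta$ and $|\Delta|\le C|P|$ there. Let $Q$ be the union of the cells contained in $J$. Lemma 5.1 a) with $t=0$ gives $\|\Delta\mathbf 1_Q\|_n^2\le C\Lambda$.

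The rest of $J$ is covered by two cells. By (13), each contributes at most $C\Lambda+Cn\zeta^{2s}\le C\Lambda$. This proves (12). □

### 5.4. Proof of Theorem 2.3: lower bounds

Throughout, $\mathbb P_0$ is the law of the data when $\theta^*=0$.

**5.4.1. The iterated logarithm.** The argument adapts that of Farrell [12]. Choose $x'\in I$ with $|x-x'|\ge1/2$, and a function $\varphi$ with $\|\varphi\|_s\le C$, $\varphi(x)=1$ and $\varphi(x')=0$. Put $J=\lfloor\sqrt{\log n}\rfloor$ and, for $1\le j\le J$,
$$\mu_j=J^{-j},\qquad k_j=\lceil4\mu_j^{-2}\log J\rceil.$$
For large $n$ we have $\sum_jk_j\le n$ and $\|\mu_j\varphi\|_s\le1$. Let $\mathbb P_j$ be the law of the data when $\theta^*=\mu_j\varphi$.

The design runs the code at $x$ in stages $j=1,\dots,J$, of lengths $k_j$. Let $S_{j,k}$ be the sum of the first $k$ observations $Z_i$ of stage $j$, and let $L_j(k)=\exp(\mu_jS_{j,k}-k\mu_j^2/2)$. Consider the first $k\le k_j$, if any, with $L_j(k)\ge4J$. The design *stops* there if $k\ge k_j/4$ and $L_j(k)\le5J$. Otherwise it completes the stage and goes on. After stopping, or after stage $J$, all remaining runs are made at $x'$.

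Let $E_j$ be the event of stopping in stage $j$. On $E_j$,
$$\omega_n(x)\le(k_j/4)^{-1/2}\le\mu_j/\sqrt{\log J}.$$

A stage whose observations have mean $0$ stops with probability at most $1/(4J)$, by the maximal inequality for the martingale $L_j$.

Suppose instead that the mean in stage $j$ is $\mu_j$. Then $\log L_j(k)=k\mu_j^2/2+O_{\mathbb P}(\sqrt{\log J})$, uniformly in $k\le k_j$. The drift is $(\frac12+o(1))\log J$ at $k_j/4$ and at least $2\log J$ at $k_j$. The largest increment is $O_{\mathbb P}(\mu_j\sqrt{\log k_j})=o_{\mathbb P}(1)$. So the stage stops with probability $1-o(1)$, uniformly in $j$.

Let $\mathbb Q_j$ be the law of the data when the mean at $x$ is $0$ before stage $j$ and $\mu_j$ from then on. We have shown that $\mathbb Q_j(E_j)\ge3/4-o(1)$. On $E_j$ we have $d\mathbb Q_j/d\mathbb P_0\le5J$. The total variation distance between $\mathbb Q_j$ and $\mathbb P_j$ is at most $\mu_j(\sum_{i<j}k_i)^{1/2}=o(1)$.

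Suppose that a factor $\lambda<\frac12\sqrt{\log J}$ is admissible, with estimator $\hat\theta$. On $E_j$ we have $\lambda\omega_n(x)<\mu_j/2$. So the event $E_j'=E_j\cap\{\hat\theta>\mu_j/2\}$ has probability at least $0.65-o(1)$ under $\mathbb P_j$, and hence under $\mathbb Q_j$. Thus
$$\mathbb P_0(E_j')\ge\frac{0.65-o(1)}{5J}.$$
These $J$ events are disjoint, and the estimator fails on each of them when $\theta^*=0$. Its failure probability is at least $0.13-o(1)>1/10$, a contradiction. This proves 1).

**5.4.2. Common part of cases 2) and 3).** By symmetry assume $x\in[0,1/2]^d$. For a parameter $\lambda\to\infty$ chosen below, put
$$s'=\min(s,2),\qquad\rho=\lambda^{-1/(s'-1)},\qquad x_0=x+\rho e_d.$$
If $\|u\|_s\le1$, then $\partial_du$ changes by at most $\rho^{s'-1}=1/\lambda$ along a segment of length $\rho$ with direction $e_d$. In particular,
$$|u(x)|\le|u(x_0)|+\rho\big(|\partial_du(x_0)|+1/\lambda\big). \tag{15}$$

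The design runs (10) separately on one or several lines, with inputs $y_j+W_ie_d$. The base points $y_j$ have the same last coordinate as $x_0$. To keep the inputs in $I$, heights are clipped to $[-\rho,\rho]$ before the code is run.

In both cases we shall check that clipping has probability $o(1)$ under the null, and that the unclipped null and alternative laws are at total variation distance $o(1)$. Clipping then has probability $o(1)$ under the alternative too. So the actual laws are also at distance $o(1)$.

Suppose that no clipping occurs, and let $u$ be as in (1). Apply the mean value theorem to each pair of each block, and use $(a-a')^2\le2a^2+2a'^2$. Since the pairs are disjoint and $\|u\|_n\le1$,
$$\sum_jG_j\,\big(|\partial_du(y_j)|-1/\lambda\big)_+^2\le3600, \tag{16}$$
where $G_j$ is the number of spread blocks on line $j$.

We shall construct a random function $\theta_A$ with three properties.

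(i) With probability $1-o(1)$, $\theta_A$ belongs to the class and $|\theta_A(x)|\ge\beta\rho/2$.

(ii) The law of the data under $\theta^*=\theta_A$, averaged over $A$, is at total variation distance $o(1)$ from $\mathbb P_0$.

(iii) $\mathbb P_0\big(\omega_n(x)\le C_3\rho/\lambda\big)\to1$ for a constant $C_3$.

These imply that the factor $\beta\lambda/(8C_3)$ is not admissible. If it were, the event
$$\{\omega_n(x)\le C_3\rho/\lambda,\ |\hat\theta|\le\beta\rho/8\}$$
would have probability at least $0.9-o(1)$ under $\mathbb P_0$, by (iii). It would have probability at most $0.1+o(1)$ under the averaged law, by (i). This contradicts (ii).

**5.4.3. Dimension one.** Use one line, based at $x_0$, with $\beta=1/2$, $m_0=\lceil\sqrt n\rceil$ and $m=n$. The number $J$ of blocks has order $\log n$. Set
$$\lambda=\sqrt J,\qquad\theta_A(y)=\beta(y-x_0)+A.$$
Both $\rho$ and $\lambda$ have the order of a power of $\log n$.

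With probability $1-o(1)$ we have $|A|\le n^{-1/5}$, which gives (i). By Lemma 5.4 b), all heights are at most $n^{-1/5}=o(\rho)$ in absolute value, with null probability $1-o(1)$. Lemma 5.4 a) and Pinsker's inequality then give (ii).

By Lemma 5.4 c), at least $J/2$ blocks are spread with null probability $1-o(1)$. For $u$ as in (1), inequality (16) then gives $|u'(x_0)|\le C/\lambda$. Some input satisfies $|u(X_i)|\le n^{-1/2}$, so $|u(x_0)|\le2n^{-1/5}\le\rho/\lambda$. Now (15) gives (iii). This proves 2).

**5.4.4. Dimension at least two.** We prove the general statement; case 3) is $\bar s=s$, $L=1$. For a small constant $c_2$, set
$$\lambda=c_2\Big(\frac n{\log n}\Big)^{\bar\kappa},\quad r=\lambda^{-1/(s-1)},\quad M=\lceil\lambda^{2/(d-1)}\rceil,\quad N=M^{d-1},\quad\ell=\frac rM.$$
Then $\lambda^2\le N\le C\lambda^2$. The base points are $y_j=x_0+\ell\,(j,0)$ for $j\in\{1,\dots,M\}^{d-1}$.

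On each line take $\beta=L/2$, $m_0=\lfloor n/(4N)\rfloor$ and $m=2m_0$, so that there is one block per line. The remaining runs, at least $n/2$ of them, are made at $x_0$. By the definition of $\bar\kappa$ we have $N\ell^{-2\bar s}\le C\lambda^{1/\bar\kappa}$. Hence
$$\frac{\log n}{m_0}\le Cc_2^{1/\bar\kappa}\ell^{2\bar s}, \tag{17}$$
with $C$ independent of $c_2$.

Let $\psi$ be smooth on $\mathbb R^{d-1}$, supported in $(-\frac12,\frac12)^{d-1}$, with $\psi(0)=1$. Write $y'$ for the first $d-1$ coordinates of $y$. With independent $A_j\sim\mathcal N(0,1/m_0)$, define
$$\theta_A(y)=\beta\,(y-x_0)_d+\sum_jA_j\,\psi\Big(\frac{y'-y_j'}\ell\Big).$$
On line $j$ this is the alternative of Lemma 5.4. Also $\theta_A(x_0)=0$ and $\theta_A(x)=-\beta\rho$.

*Proof of (i).* With probability $1-o(1)$, $\max_j|A_j|\le2\sqrt{\log n/m_0}$. The bumps have disjoint supports, so (17) gives
$$\|\theta_A\|_{\bar s}\le L/2+Cc_2^{1/(2\bar\kappa)}\le L$$
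for small $c_2$.

*Proof of (ii).* Note that $\ell^{\bar s}\le r^s=\lambda^{-s/(s-1)}=o(\rho)$. By Lemma 5.4 b) with $t=2\sqrt{\log n}$, a union bound and (17), clipping has null probability $o(1)$. The runs at $x_0$ have the same law under both hypotheses, and the lines are independent. By Lemma 5.4 a) and (17), the divergence between the unclipped laws is at most
$$N/m_0\le C\lambda^2\ell^{2\bar s}\le C\lambda^{-2/(s-1)}\to0.$$
Pinsker's inequality concludes.

*Proof of (iii).* By Lemma 5.4 c), with null probability $1-o(1)$ there is no clipping and at least $N/2$ lines have a spread block. Let $u$ be as in (1). By (16), at least $N/4$ base points satisfy
$$|\partial_du(y_j)|\le1/\lambda+C/\sqrt N\le C/\lambda.$$

Let $\Gamma=x_0+[0,r]^{d-1}\times\{0\}$. On $\Gamma$, the function $\partial_du$ is within $Cr^{s-1}=C/\lambda$ of its Taylor polynomial $P$ at $x_0$, of degree at most $p-1$. Put $\|P\|=\sup_\Gamma|P|$. The base points are the upper corners of the $N$ cubes of side $\ell$ that tile $\Gamma$, and $P$ varies by at most $C\|P\|/M$ on each cube. So $|P|\le C/\lambda+C\|P\|/M$ on a quarter of $\Gamma$ by volume.

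The Remez inequality [5] states that the supremum of $|P|$ on a cube is at most a constant times its supremum on any measurable subset of relative volume at least $1/4$. The constant depends only on the degree and the dimension. Thus $\|P\|\le C/\lambda+C\|P\|/M$. As $M\to\infty$, we get $\|P\|\le C/\lambda$, and so $|\partial_du(x_0)|\le C/\lambda$.

Finally, the runs at $x_0$ give $|u(x_0)|\le\sqrt{2/n}$. We have $\rho/\lambda=\lambda^{-s'/(s'-1)}$ and
$$\frac1{\bar\kappa}>\max\Big(4,\frac{2s}{s-1}\Big)=\frac{2s'}{s'-1}.$$
So $\sqrt{2/n}\le\rho/\lambda$ for large $n$, and (15) gives (iii). □

### 5.5. Proof of Corollaries 2.1 and 2.2

For Corollary 2.1, the upper bounds are Theorems 2.1 and 2.2 with $\delta=1/10$. The lower bounds are Theorem 2.3, since Gaussian codes satisfy **A2** when $b\le b_\alpha$.

For Corollary 2.2 we use two standard facts; see [13] for background. First, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(I)$, with an equivalent norm. Second, the kriging covariance is the reproducing kernel for the squared norm $\|u\|_{\mathcal H}^2+\|u\|_n^2$, so that
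$$\sigma_n(x)=\sup\{u(x):\ \|u\|_{\mathcal H}^2+\|u\|_n^2\le1\}.$$

Choose $s\in(1,\nu)$ and an integer $\bar s>\nu+d/2$. The Sobolev embeddings give $\|u\|_s\le C\|u\|_{\mathcal H}$ and $\|u\|_{\mathcal H}\le C\|u\|_{\bar s}$, with constants depending on the kernel. Hence $\sigma_n(x)\le C\omega_n(x)$, and the unit ball of $\mathcal H$ contains $\{\|u\|_{\bar s}\le L\}$ for some $L\in(0,1]$. The last part of Theorem 2.3 proves the claim for any $\kappa'\in(0,\bar\kappa)$. □

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 2011.

[2] J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

[3] R. Bhattacharjee, G. So and S. Dasgupta. Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *Advances in Neural Information Processing Systems*, 2025.

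[4] P. K. Bhattacharya and A. K. Gangopadhyay. Kernel and nearest-neighbor estimation of a conditional quantile. *Annals of Statistics*, 18, 1990.

[5] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

[6] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *International Conference on Machine Learning*, 2017.

[7] S. Dasgupta. Consistency of nearest neighbor classification under selective sampling. *Conference on Learning Theory*, 2012.

[8] P. L. Davies, A. Kovac and M. Meise. Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37, 2009.

[9] S. Delattre and S. Gaïffas. Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications*, 121, 2011.

[10] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

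[11] L. Dümbgen and R. B. Johns. Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, 13, 2004.

[12] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

[13] M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.

[14] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[15] S. R. Kulkarni, S. E. Posner and S. Sandilya. Data-dependent $k_n$-NN and kernel estimators consistent for arbitrary processes. *IEEE Transactions on Information Theory*, 48, 2002.

[16] T. Labopin-Richard, F. Gamboa and A. Garivier. Conditional quantile sequential estimation for stochastic codes. arXiv:1508.06505, version of December 2015.

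[17] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics*, 7, 1979.

[18] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

[19] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*, 2023.

[20] S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 49, 1981.

[21] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *International Conference on Machine Learning*, 2012.

[22] P. Ranjan, D. Bingham and G. Michailidis. Sequential experiment design for contour estimation from complex computer codes. *Technometrics*, 50, 2008.

[23] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 1951.

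[24] S. Vakili, J. Scarlett and T. Javidi. Open problem: tight online confidence intervals for RKHS elements. *Conference on Learning Theory*, 2021.

[25] Y. Yomdin. The set of zeroes of an "almost polynomial" function. *Proceedings of the American Mathematical Society*, 90, 1984.
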